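\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\WM}{\mathsf{WM}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\lam}{\mathrm{lam}}
\newcommand{\height}{\mathrm{dh}}
\newcommand{\cbeta}{\mathtt{beta}}
\newcommand{\ttag}{\mathsf{tag}}
\newcommand{\inn}{\to_{\mathit{in}}}
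\newcommand{\low}{{\downarrow}}
\newcommand{\summary}[1]{\noindent\emph{#1}\medskip}
\newcommand{\heading}[1]{\medskip\noindent\textit{\textbf{#1}}\ }

\title{Dynamic Dependency Pairs without the Subterm Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic dependency pairs apply to all algebraic functional systems (AFSs), but the orderings used with them need a form of the subterm property, which obstructs argument filtering. Kop and van Raamsdonk weakened this requirement for left-linear, fully extended systems. We remove it for all AFSs, by interpreting an abstraction through two functions: one for its result, and one for the ranks of the calls which receive its argument. An AFS with finitely many rules terminates if and only if such a ranked algebra orients its rules weakly, and its dependency pairs and $\beta$-calls strictly. A syntactic version of the construction admits the computability path ordering with unrestricted argument filterings. For $\beta$-normal rules and weakly monotonic algebras over a well-ordered set, we also show that the existing tagged constraints are sound without left-linearity or full extendedness. In these results every rule and every dependency pair must be oriented at least weakly.
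\end{abstract}

\section{Introduction}

In the dependency pair approach of Arts and Giesl~\cite{AG}, a first-order rewrite system is proved terminating by orienting its rules weakly and its dependency pairs strictly. The orderings need only be weakly monotonic, so they may disregard arguments of function symbols. Much of the strength of the approach comes from this freedom.

With $\beta$-reduction this freedom is hard to keep. Kop and van Raamsdonk~\cite{KR} developed \emph{dynamic} dependency pairs for algebraic functional systems (AFSs). Their ordering criterion is sound for all AFSs and complete for left-linear ones \cite[Theorems 5.16 and 5.18]{KR}. However, as soon as a pair is \emph{collapsing}, that is, has a right-hand side $F\cdot t_1\cdots t_n$ with $F$ a variable, the ordering needs a subterm property. In the form meant for applications \cite[Theorem 5.21]{KR}, each $f(x_1,\ldots,x_n)$ has to dominate all $x_i$, and also the marked term $f^\sharp(x_1,\ldots,x_n)$. For \emph{local} systems, whose left-hand sides are linear and have no free variable below an abstraction, this is needed only for \emph{tagged} symbols, those between a binder and its variable \cite[Theorem 6.20]{KR}. Fuhs and Kop~\cite{FK18} later removed left-linearity from the characterisation of termination by chains. To our knowledge, the subterm requirement has remained.

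Here we remove that requirement, and do so without assuming locality. Its purpose is to let an abstraction $\lambda x.s$ account for the calls in $s$ which contain $x$. We record these calls separately from the value of $s$. Reduction below an abstraction changes the record, but the dependency pairs themselves show that it cannot increase. Hence no such reduction has to be postponed, which is what locality was needed for. The results are as follows.
\begin{enumerate}[(1)]
\item An AFS with finitely many rules terminates if and only if some strict \emph{ranked algebra} orients all rules weakly and all dependency pairs strictly (Theorem~\ref{thm:main}). A function symbol need not dominate its arguments or its marked version, even below an abstraction.
\item For every AFS, termination follows if the computability path ordering, combined with an arbitrary argument filtering, orients annotated versions of all rules weakly and of all pairs strictly (Corollary~\ref{cor:cpo}).
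\item For $\beta$-normal rules and weakly monotonic algebras over a well-ordered set, the tagged constraints of~\cite{KR} are sound without locality, if they are imposed on all rules and all pairs (Theorem~\ref{thm:tags}).
\end{enumerate}
The gain is visible even for local systems. A linear interpretation handles division written with one $\sy{let}$, on which static dependency pairs and the reduction pairs of \cite[Section 7]{KR} both fail (Proposition~\ref{prop:sep}).

There is a price. In a proof by successive removal of pairs, the removed pairs must remain weakly oriented, and Example~\ref{ex:sharp} shows that this condition cannot be omitted in general. For local systems, \cite{KR} may ignore removed pairs and some of the rules; that advantage is not superseded here.

\heading{Paper Setup}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:chains} defines dependency pairs and chains. The main theorem is proved in Section~\ref{sec:ranked}. Path orderings are the subject of Section~\ref{sec:path}, and Section~\ref{sec:tags} makes the comparison with tagging.

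\section{Background and Related Work}\label{sec:related}

\summary{This section describes the closest results, and the ideas we borrow.}

\heading{Dynamic Dependency Pairs}
The dynamic style goes back to Sakai, Watanabe and Sakabe~\cite{SWS}, who require the full subterm property. Tagging was introduced by Kop and van Raamsdonk~\cite{KR}. Fuhs and Kop~\cite{FK18} characterise termination by chains for arbitrary systems, in a formalism more general than AFSs, by using fresh variables for bound variables which become free. We follow them in this, and claim no novelty for the characterisation by chains. Their way of weakening the subterm property \cite[Theorem 4.14]{FK18} rests on formative reductions, which constrain only linear, fully extended patterns.

\heading{Static Dependency Pairs}
The static style~\cite{Bla,KISB,FK19} has no collapsing pairs, and admits argument filterings~\cite{SKB}. It restricts the positions of functional variables in left-hand sides. It also lets a bound variable which becomes free stand for an arbitrary term, so terminating systems may have infinite static chains.

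\heading{Interpretations and Path Orderings}
Weakly monotonic functionals were studied by van de Pol~\cite{Pol}. Pairing a value with a numerical bound is an old idea, found for instance in de Vrijer's normalisation proof~\cite{Vri}. Closest to our algebras are the tuple interpretations of Kop and Vale~\cite{KV}, which separate cost from size. These are strongly monotonic and orient every rule strictly, whereas ours are weakly monotonic and measure chains. Tracing the calls of a reduct back to calls of the original term resembles the first-order analysis of Moser and Schnabl~\cite{MS}. The comparison of trees of marked terms in Section~\ref{sec:path} borrows from monotonic semantic path orderings~\cite{BFR,BR}.

\section{Preliminaries}\label{sec:prelim}

\summary{This section recalls AFSs~\cite{JO}, in the format of~\cite{KR}.}

\heading{Types and Terms}
Types are built from base types with $\Rightarrow$. Each symbol $f$ of a signature $\F$ has a declaration $[\sigma_1\times\cdots\times\sigma_n]\Rightarrow\tau$, where $\tau$ may be functional. Terms are the well-typed expressions $x$, $\lambda x.s$, $s\cdot t$ and $f(s_1,\ldots,s_n)$, modulo $\alpha$-conversion. We also write $s\cdot t$ as $@(s,t)$, with one $@$ for each functional type. An \emph{operator} is a function symbol or an $@$. So every term is a variable, an abstraction, or of the form $h(s_1,\ldots,s_n)$ with $h$ an operator. The terms $f(\vec s)\cdot t_1\cdots t_m$ and $x\cdot t_1\cdots t_m$ are \emph{headed by} $f$ and $x$ respectively.

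We name bound variables so that nested abstractions bind different variables, and so that they avoid the free variables of the terms, and the domains and ranges of the substitutions, under discussion. We write $s\unrhd_Y p$ if $p$ occurs in $s$ and $Y$ is the set of variables which are free in $p$ but bound at that occurrence. These variables are \emph{released}. If the occurrence is not the whole of $s$, we write $s\rhd_Y p$.

\heading{Rules and Rewriting}
A rule $l\to r$ consists of two terms of the same type, where $\FV(r)\subseteq\FV(l)$ and $l$ is headed by a function symbol. That symbol is \emph{defined}; symbols which head no left-hand side are \emph{constructors}. An AFS is given by a finite set $\R$ of rules. The \emph{root steps} are $l\gamma\to r\gamma$ for rules $l\to r$ and substitutions $\gamma$, and $(\lambda x.u)\cdot v\to u[x:=v]$. The relation $\to$ is their closure under all contexts, including abstractions. A step in a non-empty context is \emph{inner}, written $\inn$. The AFS is \emph{terminating} if there is no infinite reduction. Note that $s\to t$ implies $\FV(t)\subseteq\FV(s)$.

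\begin{example}\label{ex:quot}
Our running example $\R_{\sy{quot}}$ is the division system of~\cite{AG}, with one argument passed through a symbol $\sy{let}:[\sy{nat}\times(\sy{nat}\Rightarrow\sy{nat})]\Rightarrow\sy{nat}$:
\[
\begin{array}{rcl@{\qquad}rcl}
\sy{minus}(x,\sy0)&\to&x & \sy{quot}(\sy0,\sy s(y))&\to&\sy0\\
\sy{minus}(\sy s(x),\sy s(y))&\to&\sy{minus}(x,y) & \sy{quot}(\sy s(x),\sy s(y))&\to&\sy{let}(x,M)\\
\sy{let}(x,F)&\to&F\cdot x
\end{array}
\]
Here $M$ abbreviates $\lambda z.\,\sy s(\sy{quot}(\sy{minus}(z,y),\sy s(y)))$.
\end{example}

\section{Calls and Dependency Chains}\label{sec:chains}

\summary{This section defines dependency pairs and chains. Application is treated like a defined symbol, so rules of functional type need no pre-processing.}

\begin{definition}[Dependency Pair]\label{def:dp}
A \emph{call} is a term $h(\vec s)$ where $h$ is a defined symbol or an $@$. An \emph{$x$-call of $s$} is an occurrence $s\unrhd_Y p$ of a call with $x\in\FV(p)\setminus Y$. The set $\DP$ consists of the pairs $l\leadsto p$ such that $l\to r\in\R$, $r\unrhd_Y p$, $p$ is a call, and not $l\rhd_\emptyset p$. The released variables of the pair are those in $Y$.
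\end{definition}

\begin{example}\label{ex:pairs}
The system $\R_{\sy{quot}}$ has five pairs, of which the last two release $z$:
\[
\begin{array}{lrcl}
(1)&\sy{minus}(\sy s(x),\sy s(y))&\leadsto&\sy{minus}(x,y)\\
(2)&\sy{let}(x,F)&\leadsto&F\cdot x\\
(3)&\sy{quot}(\sy s(x),\sy s(y))&\leadsto&\sy{let}(x,M)\\
(4)&\sy{quot}(\sy s(x),\sy s(y))&\leadsto&\sy{quot}(\sy{minus}(z,y),\sy s(y))\\
(5)&\sy{quot}(\sy s(x),\sy s(y))&\leadsto&\sy{minus}(z,y)
\end{array}
\]
\end{example}

\begin{definition}[Chain]
For $\rho\in\DP\cup\{\cbeta\}$, the \emph{call steps} $s\leadsto_\rho t$ are:
\begin{itemize}
\item $l\gamma\leadsto_\rho p\gamma$, if $\rho$ is $l\leadsto p$ with released variables $Y$, and $\gamma$ has domain $\FV(l)$;
\item $(\lambda x.u)\cdot v\leadsto_\cbeta p[x:=v]$, if $u\unrhd_Y p$ is an $x$-call of $u$.
\end{itemize}
The step \emph{releases} $Y$; by the naming convention, $Y=\FV(t)\setminus\FV(s)$. A \emph{chain} over $\Ps\subseteq\DP\cup\{\cbeta\}$ is an infinite sequence
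\[
s_0\leadsto_{\rho_0}t_0\inn^* s_1\leadsto_{\rho_1}t_1\inn^*\cdots
\]
with all $\rho_i\in\Ps$. If there is none, $\Ps$ is \emph{chain-free}.
\end{definition}

The next lemma tells where the calls in a contractum come from.

\begin{lemma}\label{lem:root}
Let $s\to t$ be a root step, and let $t\unrhd_Y q$ with $q$ a call. Then $s$ is a call, and either $s\rhd_Y q$, or $s\leadsto q$ by a step which releases $Y$.
\end{lemma}

\begin{proof}
Write $t=r\gamma$, where either $s=l\gamma$ for a rule $l\to r$ and $\gamma$ has domain $\FV(l)$, or $s=(\lambda x.r)\cdot v$ and $\gamma=[x:=v]$. In both cases $s$ is a call, and $s\rhd_\emptyset\gamma(z)$ for all $z$ in the domain of $\gamma$. So if the occurrence of $q$ lies within a copy of some $\gamma(z)$, then $s\rhd_Y q$.

Otherwise $q=p\gamma$, where $r\unrhd_Y p$ and $p$ is not a variable. Hence $p$ is a call. For a rule step, either $l\leadsto p$ is a dependency pair and $s\leadsto q$, or $l\rhd_\emptyset p$, in which case $Y=\emptyset$ and $s\rhd_\emptyset q$. For a $\beta$-step, either $x\in\FV(p)$ and $s\leadsto_\cbeta q$, or $q=p$ and $s\rhd_Y q$.
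\end{proof}

\begin{lemma}\label{lem:chain}
If $\DP\cup\{\cbeta\}$ is chain-free, then $\R$ is terminating.
\end{lemma}

\begin{proof}
Call a non-terminating term \emph{minimal} if its strict subterms terminate. Every non-terminating term has a minimal subterm. Let $q$ be minimal. Its immediate subterms terminate, so an infinite reduction from $q$ begins $q\inn^* s\to t$, with a root step to a non-terminating term $t$. The strict subterms of $s$ still terminate. Since $s$ is a call, so is $q$; thus all minimal terms are calls. Let $q'$ be a minimal subterm of $t$. It is not a strict subterm of $s$, so $s\leadsto q'$ by Lemma~\ref{lem:root}. Repeating this with $q'$ produces a chain.
\end{proof}

\section{Ranked Algebras}\label{sec:ranked}

\summary{This section introduces ranked algebras, proves that they characterise termination, and gives a concrete family of them.}

\subsection{Values and Ranks}

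A function is \emph{monotonic} if it preserves $\geq$. Tuples and functions are compared pointwise.

\begin{definition}[Ranked Algebra]\label{def:algebra}
A \emph{ranked algebra} $\A$ consists of:
\begin{itemize}
\item a well-ordered set $W$ of \emph{ranks} with least element $0$, and a non-empty quasi-ordered set $A_\sigma$ of \emph{values} for each type $\sigma$;
\item for each operator $h:[\sigma_1\times\cdots\times\sigma_n]\Rightarrow\tau$, a monotonic function $h_\A:A_{\sigma_1}\times\cdots\times A_{\sigma_n}\to A_\tau$, and if $h$ is not a constructor, a monotonic function $h^\sharp_\A$ from the same domain to $W$;
\item for all $\sigma,\tau$, a partial function $\lam$, monotonic on its domain, which sends pairs of functions $\varphi:A_\sigma\to A_\tau$ and $\psi:A_\sigma\to W$ to $A_{\sigma\Rightarrow\tau}$, such that wherever it is defined
\begin{equation}\label{eq:beta}
@_\A(\lam(\varphi,\psi),a)\geq\varphi(a)
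\qquad\text{and}\qquad
@^\sharp_\A(\lam(\varphi,\psi),a)\geq\psi(a).
\end{equation}
\end{itemize}
The algebra is \emph{strict} if the second inequality always holds with $>$.

A \emph{valuation} $\alpha$ gives each variable a value of its type. The value $\val s_\alpha$ of a term and the ranks $|p|_\alpha$ and $|p|^Y_\alpha$ of a call are defined by recursion:
\begin{align*}
\val x_\alpha&=\alpha(x), &
\val{h(\vec s)}_\alpha&=h_\A(\val{\vec s}_\alpha), &
|h(\vec s)|_\alpha&=h^\sharp_\A(\val{\vec s}_\alpha),
\end{align*}
\[
|p|^Y_\alpha=\min\{\,|p|_{\alpha'}\mid \alpha'\text{ agrees with }\alpha\text{ outside }Y\,\},
\]
and $\val{\lambda x.u}_\alpha=\lam(\varphi,\psi)$, where, with $\max\emptyset=0$,
\[
\varphi(a)=\val u_{\alpha[x\mapsto a]},\qquad
\psi(a)=\max\{\,|p|^Y_{\alpha[x\mapsto a]}\mid u\unrhd_Y p\text{ is an $x$-call of }u\,\}.
\]
We require the domain of $\lam$ to contain all pairs which arise in this way.
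\end{definition}

A routine induction shows that values and ranks depend only on the values of the free variables, and are invariant under renaming. Nothing relates $f_\A$ to its arguments or to $f^\sharp_\A$. The calls in $u$ enter $\psi$ directly, without passing through the symbols above them.

\begin{definition}[Model]
A rule $l\to r$ is \emph{weakly oriented} if $\val l_\alpha\geq\val r_\alpha$ for all $\alpha$. A pair $l\leadsto p$ with released variables $Y$ is \emph{weakly oriented} if $|l|_\alpha\geq|p|^Y_\alpha$ for all $\alpha$, and \emph{strictly oriented} if this holds with $>$. The algebra is a \emph{model} of $\R$ if all rules and all dependency pairs are weakly oriented.
\end{definition}

\begin{lemma}[Substitution]\label{lem:subst}
Let $\alpha_\gamma$ be the valuation $z\mapsto\val{z\gamma}_\alpha$. Then $\val{s\gamma}_\alpha=\val s_{\alpha_\gamma}$. If $p$ is a call and $Y$ avoids the domain and range of $\gamma$, then $|p\gamma|^Y_\alpha=|p|^Y_{\alpha_\gamma}$.
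\end{lemma}

\begin{proof}
The second claim follows from the first for the arguments of $p$, because $(\alpha[Y\mapsto\vec a])_\gamma=\alpha_\gamma[Y\mapsto\vec a]$. We prove the first by induction on the size of $s$. Only $s=\lambda x.u$ needs attention. As $x$ avoids $\gamma$, no subterm of a substituted term contains $x$. So the $x$-calls of $u\gamma$ are exactly the occurrences $u\gamma\unrhd_Y p\gamma$ where $u\unrhd_Y p$ is an $x$-call of $u$. Moreover, $(\alpha[x\mapsto a])_\gamma=\alpha_\gamma[x\mapsto a]$. By the induction hypothesis for $u$ and for the arguments of these calls, both sides apply $\lam$ to the same two functions.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\A$ be a model, and let $s\leadsto_\rho t$ release $Y$. Then $|s|_\alpha\geq|t|^Y_\alpha$ for all $\alpha$. If $\rho=\cbeta$ and $\A$ is strict, the inequality is strict.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:subst}. For a pair $l\leadsto p$ we have $|l\gamma|_\alpha=|l|_{\alpha_\gamma}\geq|p|^Y_{\alpha_\gamma}=|p\gamma|^Y_\alpha$. For $s=(\lambda x.u)\cdot v$ and $t=p[x:=v]$, put $a=\val v_\alpha$ and take $\varphi,\psi$ as in the definition of $\val{\lambda x.u}_\alpha$. Then
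\[
|s|_\alpha=@^\sharp_\A(\lam(\varphi,\psi),a)\geq\psi(a)\geq|p|^Y_{\alpha[x\mapsto a]}=|t|^Y_\alpha,
\]
and the first inequality is strict if $\A$ is.
\end{proof}

\subsection{Reduction below an Abstraction}

A step inside $\lambda x.u$ can create $x$-calls, so it is not evident that values decrease. The following lemma shows that they do. It takes over the role which locality has in~\cite{KR}.

\begin{lemma}\label{lem:key}
Let $\A$ be a model of $\R$, and let $s\to t$. Then:
\begin{enumerate}[\em(1)]
\item $\val s_\alpha\geq\val t_\alpha$ for all $\alpha$;
\item for every variable $x$ and every $x$-call $t\unrhd_Z q$, there is an $x$-call $s\unrhd_Y p$ such that $|p|^Y_\alpha\geq|q|^Z_\alpha$ for all $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both claims by induction on the depth of the contracted redex. In (2), note that $x\in\FV(t)\subseteq\FV(s)$.

Consider a root step. Claim (1) follows from Lemma~\ref{lem:subst}, with the orientation of the rule or the first inequality of~\eqref{eq:beta}. For (2) we apply Lemma~\ref{lem:root}. If $s\rhd_Z q$, take $p=q$. Otherwise $s\leadsto q$ releases $Z$. Then $s$ is an $x$-call of itself, and we can take $p=s$ by Lemma~\ref{lem:step}.

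Let $s=h(\ldots,s_i,\ldots)$ and $t=h(\ldots,t_i,\ldots)$ with $s_i\to t_i$. Claim (1) follows from the induction hypothesis and monotonicity of $h_\A$. For (2), if $q=t$ we take $p=s$, using (1) for $s_i$ and monotonicity of $h^\sharp_\A$. If $q$ lies in $t_i$ we use (2) for $s_i$. If it lies in another argument we take $p=q$.

Let $s=\lambda y.u$ and $t=\lambda y.u'$ with $u\to u'$. The values of $s$ and $t$ are $\lam(\varphi,\psi)$ and $\lam(\varphi',\psi')$. Claim (1) for $u$ gives $\varphi\geq\varphi'$, and claim (2) for $u$ and the variable $y$ gives $\psi\geq\psi'$. As $\lam$ is monotonic, (1) follows. For (2), $q$ is an $x$-call of $u'$ with released variables $Z\setminus\{y\}$. The induction hypothesis gives an $x$-call $u\unrhd_{Y'}p$ with $|p|^{Y'}_\alpha\geq|q|^{Z\setminus\{y\}}_\alpha$ for all $\alpha$. Since $p$ does not depend on $\alpha$, we may take the minimum over $\alpha(y)$ on both sides. This is the required inequality for $p$ as an $x$-call of $s$.
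\end{proof}

\subsection{The Main Theorem}

We first give the form which removes some of the pairs. It allows the top of a chain to be measured with smaller rank functions than those of the model.

\begin{theorem}\label{thm:remove}
Let $\A$ be a model of $\R$. For each defined symbol $f$, let $f^\flat\leq f^\sharp_\A$ be a monotonic function to $W$, and put $@^\flat=@^\sharp_\A$. Write $\|h(\vec s)\|_\alpha=h^\flat(\val{\vec s}_\alpha)$, and define $\|p\|^Y_\alpha$ as a minimum, like $|p|^Y_\alpha$. Let $\Ps=\Ps_1\uplus\Ps_2\subseteq\DP\cup\{\cbeta\}$. Suppose that, for all $\alpha$ and with $Y$ the released variables of the pair:
\begin{itemize}
\item $\|l\|_\alpha>\|p\|^Y_\alpha$ for all $l\leadsto p\in\Ps_1$;
\item $\|l\|_\alpha\geq\|p\|^Y_\alpha$ for all $l\leadsto p\in\Ps_2$;
\item $\A$ is strict if $\cbeta\in\Ps_1$.
\end{itemize}
Then every chain over $\Ps$ has only finitely many steps from $\Ps_1$. In particular, $\Ps$ is chain-free if $\Ps_2$ is.
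\end{theorem}

\begin{proof}
For a call $s$, let $m(s)$ be the minimum of $\|s\|_\alpha$ over all valuations.

Let $s\leadsto_\rho t$ release $Y$, with $\rho\in\Ps$. Then $\|s\|_\alpha\geq\|t\|^Y_\alpha$, strictly if $\rho\in\Ps_1$. For a dependency pair this follows from the assumptions and Lemma~\ref{lem:subst}, applied to the arguments of both sides. For $\cbeta$, Lemma~\ref{lem:step} gives $\|s\|_\alpha=|s|_\alpha\geq|t|^Y_\alpha\geq\|t\|^Y_\alpha$, strictly if $\A$ is strict. Choosing $\alpha$ with $\|s\|_\alpha=m(s)$, we obtain $m(s)\geq m(t)$, strictly if $\rho\in\Ps_1$.

If $t$ is a call and $t\inn s$, then $m(t)\geq m(s)$ by Lemma~\ref{lem:key}(1) and monotonicity of $h^\flat$. So $m$ never increases along a chain over $\Ps$, and decreases at each step from $\Ps_1$. As $W$ is well-ordered, there are finitely many such steps.
\end{proof}

\begin{theorem}\label{thm:main}
An AFS with finitely many rules is terminating if and only if there is a strict ranked algebra which orients all rules weakly and all dependency pairs strictly. The ranks can be taken in $\Nat$.
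\end{theorem}

\begin{proof}
Given such an algebra, apply Theorem~\ref{thm:remove} with $f^\flat=f^\sharp_\A$, $\Ps_1=\DP\cup\{\cbeta\}$ and $\Ps_2=\emptyset$, and then Lemma~\ref{lem:chain}.

Conversely, let $\R$ be terminating. A term has finitely many direct reducts, so by K\"onig's Lemma the reductions from $s$ have a maximal length $\height(s)\in\Nat$. We have $\height(s)>\height(t)$ if $s\to t$, and $\height(s)\geq\height(t)$ if $t$ is a subterm of $s$. Let $A_\sigma$ be the set of terms of type $\sigma$, with $s\geq t$ if $s\to^* t$. Put
\[
h_\A(\vec s)=h(\vec s),\qquad h^\sharp_\A(\vec s)=\height(h(\vec s)).
\]
These functions are monotonic. Put $\lam(\varphi,\psi)=\lambda x.u$ if $\varphi(v)=u[x:=v]$ and $\psi(v)\leq\height(\varphi(v))$ for all $v$; if there is no such abstraction, $\lam$ is undefined. Two abstractions can be written with the same bound variable $x$, and their bodies are then recovered by evaluating at $v=x$. Hence $\lam$ is well defined and monotonic. Since $(\lambda x.u)\cdot v\to\varphi(v)$, the inequalities~\eqref{eq:beta} hold, the second one strictly.

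A valuation is now a substitution. We show by induction that $\val s_\alpha$ is defined and equals $s\alpha$. The only case to consider is $s=\lambda x.u$. Write $s\alpha=\lambda x.u'$. By the induction hypothesis, $\varphi(v)=u'[x:=v]$. Let $u\unrhd_Y p$ be an $x$-call, and change $\alpha[x\mapsto v]$ into $\alpha'$ by sending $Y$ to distinct fresh variables. Then $p\alpha'$ is a subterm of $\varphi(v)$, so
\[
|p|^Y_{\alpha[x\mapsto v]}\leq|p|_{\alpha'}=\height(p\alpha')\leq\height(\varphi(v)).
\]
Thus $\psi(v)\leq\height(\varphi(v))$, and $\lam(\varphi,\psi)=s\alpha$.

A rule $l\to r$ is weakly oriented because $l\alpha\to r\alpha$. For a pair $l\leadsto p$ of this rule, we again send the released variables $Y$ to distinct fresh variables, and find $|p|^Y_\alpha\leq\height(r\alpha)<\height(l\alpha)=|l|_\alpha$.
\end{proof}

As in \cite[Theorem 5.18]{KR}, completeness comes from the rewrite relation itself and gives no search procedure. Left-linearity is unnecessary because we minimise over the released variables. Replacing them by fixed constants could make two of them equal and so enable a non-left-linear rule.

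\subsection{Standard Algebras}

For concrete proofs, the following choice settles everything that concerns abstraction and application. Take $W=\Nat$, any non-empty quasi-ordered sets for the base types, and $e\in\{0,1\}$. Let $A_{\sigma\Rightarrow\tau}$ consist of the pairs $F=(F_v,F_r)$ of monotonic functions $F_v:A_\sigma\to A_\tau$ and $F_r:A_\sigma\to\Nat$. Let $\lam$ be the identity on these pairs, and put
\[
@_\A(F,a)=F_v(a),\qquad @^\sharp_\A(F,a)=F_r(a)+e.
\]
Composition, maxima and minima preserve monotonicity. So by induction on terms, values and ranks are defined and monotonic in the valuation. Thus \emph{every} choice of monotonic functions $f_\A$ and $f^\sharp_\A$ gives a ranked algebra, which we call \emph{standard}. It is strict if $e=1$. If the sets for base types have least elements, then all $A_\sigma$ do, and $|p|^Y_\alpha$ is found by giving the variables in $Y$ these values.

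\begin{example}\label{ex:quotproof}
For $\R_{\sy{quot}}$ take $A_{\sy{nat}}=\Nat$, $e=1$, $\sy0_\A=0$, $\sy s_\A(x)=x+1$, and
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\sy{minus}_\A(x,y)=x & \sy{quot}_\A(x,y)=x & \sy{let}_\A(x,F)=F_v(x)\\[2pt]
\sy{minus}^\sharp_\A(x,y)=x & \sy{quot}^\sharp_\A(x,y)=3x & \sy{let}^\sharp_\A(x,F)=F_r(x)+2.
\end{array}
\]
The value of $M$ is the pair of $z\mapsto z+1$ and $z\mapsto\max(3z,z)=3z$. The second $\sy{minus}$ rule becomes $x+1\geq x$, and the other rules become equalities. The pairs of Example~\ref{ex:pairs} become
\[
x+1>x,\quad F_r(x)+2>F_r(x)+1,\quad 3x+3>3x+2,\quad 3x+3>0,\quad 3x+3>0.
\]
So $\R_{\sy{quot}}$ terminates. The same proof works after adding $\sy{minus}(x,x)\to\sy0$.
\end{example}

\begin{example}\label{ex:sharp}
Theorem~\ref{thm:remove} asks for a model, so it also constrains the pairs outside $\Ps$. To see that this is needed, consider the rules
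\[
\sy h(\sy a)\to\sy{both}(\lambda x.\sy k(\sy h(x)),\lambda x.\sy b(x)),\qquad
\sy{both}(F,F)\to F\cdot\sy a,\qquad
\sy b(x)\to\sy k(\sy h(x)).
\]
They do not terminate, as $\sy h(\sy a)\to^+\sy k(\sy h(\sy a))$. Take standard algebras over $\Nat$ with $\sy a_\A=1$, $\sy h_\A=\sy k_\A=\sy b_\A=0$ and $\sy{both}_\A(F,G)=F_v(1)$. All rules are weakly oriented.

With $e=0$, $\sy h^\sharp_\A(n)=n$, $\sy b^\sharp_\A(n)=n+1$ and $\sy{both}^\sharp_\A(F,G)=F_r(1)$, we have a model. It removes the pairs $\sy b(x)\leadsto\sy h(x)$ and $\sy h(\sy a)\leadsto\sy h(x)$. Next take $e=1$, $\sy h^\sharp_\A=3$, $\sy b^\sharp_\A=0$ and $\sy{both}^\sharp_\A(F,G)=G_r(1)+2$. This algebra is strict and orients the three remaining pairs strictly. Only its failure on the removed pair $\sy b(x)\leadsto\sy h(x)$ prevents a false termination proof.
\end{example}

\section{Path Orderings and Argument Functions}\label{sec:path}

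\summary{This section replaces the maximum of ranks by a tree of calls. This makes path orderings with arbitrary argument filterings available for all AFSs.}

\subsection{Annotated Terms}

Fix a base type $o$. We extend $\F$ with a constant $\sy c_\sigma$ for each type; a symbol $h^\sharp$ with the argument types of $h$ and output type $o$, for each defined symbol or $@$; and symbols
\[
\Lambda:[(\sigma\Rightarrow\tau)\times(\sigma\Rightarrow o)]\Rightarrow\sigma\Rightarrow\tau\quad(\text{for all }\sigma,\tau),
\qquad \sy N,\sy U:[o\times o]\Rightarrow o.
\]
We write $\bot$ for $\sy c_o$, and $[Y:=\sy c]$ for the substitution of constants $\sy c_\sigma$ for the variables in $Y$.

\begin{definition}[Annotation]
For terms over $\F$, let
\[
\widehat x=x,\qquad
\widehat{h(\vec s)}=h(\widehat{s_1},\ldots,\widehat{s_n}),\qquad
\widehat{\lambda x.u}=\Lambda(\lambda x.\widehat u,\ \lambda x.T_x(u)).
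\]
For a call $s=h(\vec s)$, let $s^\sharp=h^\sharp(\widehat{s_1},\ldots,\widehat{s_n})$. The \emph{call tree} $T_x(s)$ is $\bot$ if $s$ is a variable or $x\notin\FV(s)$. Otherwise
\[
T_x(s)=\begin{cases}
T_x(u)[y:=\sy c] & \text{if } s=\lambda y.u,\\
\sy N(s^\sharp,L_x(s)) & \text{if $s$ is a call},\\
L_x(s) & \text{if $s=f(\vec s)$ with $f$ a constructor},
\end{cases}
\]
where $L_x(h(s_1,\ldots,s_n))=\sy U(T_x(s_1),\ldots\sy U(T_x(s_n),\bot)\ldots)$.
\end{definition}

A \emph{reduction pair} on the extended terms consists of a quasi-ordering $\succeq$ and a well-founded ordering $\succ$, both closed under substitution, such that ${\succeq}\cdot{\succ}\cdot{\succeq}\subseteq{\succ}$, and $\succeq$ contains $\beta$-reduction and is closed under contexts for terms of equal type.

\begin{definition}[Admissible]
A reduction pair is \emph{admissible} if, for all terms of suitable types:
\begin{enumerate}[({A}1)]
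\item $\Lambda(F,G)\succeq F$ and $@^\sharp(\Lambda(F,G),z)\succ G\cdot z$;
\item $\sy N(a,b)\succeq a,b$ and $\sy U(a,b)\succeq a,b$;
\item $\sy N(a,b)\succeq d$ for all $d\in E(a,b)$. Here $E(a,b)$ is the least set of terms of type $o$ which contains every $d$ with $b\succeq d$, is closed under $\sy U$, and contains $\sy N(a',d)$ whenever $a\succ a'$ and $d\in E(a,b)$.
\end{enumerate}
\end{definition}

These are conditions on the auxiliary symbols only.

\begin{theorem}\label{thm:syntactic}
An AFS $\R$ is terminating if there is an admissible reduction pair with
\begin{itemize}
\item $\widehat l\succeq\widehat r$ for all rules $l\to r$;
\item $l^\sharp\succ p^\sharp[Y:=\sy c]$ for all dependency pairs $l\leadsto p$, with $Y$ the released variables.
\end{itemize}
\end{theorem}

\begin{proof}
Annotation introduces no free variables. We make four observations.

(i) \emph{Let $\widehat\gamma$ send $z$ to $\widehat{\gamma(z)}$. Then $\widehat{s\gamma}=\widehat s\,\widehat\gamma$, and $(s\gamma)^\sharp=s^\sharp\widehat\gamma$ if $s$ is a call. If $x$ avoids the domain and range of $\gamma$, then $T_x(s\gamma)=T_x(s)\widehat\gamma$.}
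This is a simultaneous induction on $s$. For the last claim, $x$ is free in $s\gamma$ exactly if it is free in $s$, and $T_x(\gamma(z))=\bot$.

(ii) \emph{Always $T_x(s)\succeq\bot$ and $L_x(s)\succeq\bot$. If $s\unrhd_Y q$, then $T_x(s)\succeq T_x(q)[Y:=\sy c]$. If $s=h(\vec s)\rhd_Y q$, then even $L_x(s)\succeq T_x(q)[Y:=\sy c]$.}
The first claim follows by repeatedly selecting the second argument with (A2). It covers the others if $T_x(q)=\bot$. Otherwise $x$ is free in all terms on the path to $q$, and we descend along this path with (A2), using closure under substitution at each abstraction.

(iii) \emph{If $s\leadsto t$ releases $Y$, then $s^\sharp\succ t^\sharp[Y:=\sy c]$.}
For a dependency pair, this is an instance of the assumption, by (i). If $s=(\lambda x.u)\cdot v$ and $t=p[x:=v]$, then (A1), $\beta$-reduction, (ii), (A2) and (i) give
\[
s^\sharp\succ(\lambda x.T_x(u))\cdot\widehat v\succeq T_x(u)[x:=\widehat v]\succeq p^\sharp[Y:=\sy c][x:=\widehat v]=t^\sharp[Y:=\sy c].
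\]

(iv) \emph{If $s\to t$, then $\widehat s\succeq\widehat t$, and $T_x(s)\succeq T_x(t)$ for all $x$.}
We use induction on the depth of the redex. By (ii), we may assume for the second claim that $x\in\FV(t)$, hence $x\in\FV(s)$. For an inner step, the same defining clauses then apply to $s$ and $t$. Both claims follow from the induction hypothesis and closure under contexts and substitution; at an abstraction $\lambda y.u$, the hypothesis is also used for $T_y$.

For a root step, $\widehat s\succeq\widehat t$ follows from (i), with the assumption on the rule or with (A1) and $\beta$-reduction. Further, $T_x(s)=\sy N(s^\sharp,L_x(s))$. Put $E=E(s^\sharp,L_x(s))$. We show by induction on $q$ that
\[
T_x(q)[Y:=\sy c]\in E\quad\text{whenever } t\unrhd_Y q.
\]
If $T_x(q)=\bot$, this holds by (ii). If $q$ is an abstraction, it is the induction hypothesis for the body. Otherwise $L_x(q)[Y:=\sy c]\in E$, by the induction hypothesis and closure under $\sy U$. This settles the case of a constructor. If $q$ is a call, we use Lemma~\ref{lem:root}. Either $s\rhd_Y q$, and then $L_x(s)\succeq T_x(q)[Y:=\sy c]$ by (ii). Or $s\leadsto q$, and then $s^\sharp\succ q^\sharp[Y:=\sy c]$ by (iii), so the clause for $\sy N$ applies. This completes the induction on $q$. Taking $q=t$, condition (A3) gives $T_x(s)\succeq T_x(t)$.

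Now suppose there is a chain, and let $\theta$ replace all free variables by constants $\sy c_\sigma$. By (iii) and (iv), $s_i^\sharp\theta\succ t_i^\sharp\theta\succeq s_{i+1}^\sharp\theta$ for all $i$. This contradicts well-foundedness, so $\R$ terminates by Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Using CPO}

Identifying base types preserves all reductions, so we may assume that $o$ is the only one. We use the core computability path ordering of Blanqui, Jouannaud and Rubio \cite[Definition 5.1]{BJR}. Its type ordering is chosen as in \cite[Lemma 2.3]{BJR}: it is generated by $(\sigma\Rightarrow\tau)>\tau$, and $(\sigma\Rightarrow\tau)>(\sigma\Rightarrow\tau')$ for $\tau>\tau'$. In particular, $(\sigma\Rightarrow\tau)\geq(\sigma\Rightarrow o)$.

Given a well-founded precedence and a status for each symbol, CPO defines a relation $\sqsupset$. Its restriction $\sqsupset_T$ to pairs in which the type weakly decreases is well-founded, closed under substitution and contexts, and contains $\beta$-reduction~\cite{BJR}. We need only that $s=g(s_1,\ldots,s_n)\sqsupset t$ holds in each of these cases:
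\begin{enumerate}[({C}1)]
\item $s_i=t$ or $s_i\sqsupset_T t$ for some $i$;
\item $t=g'(\vec t)$ with $g'$ below $g$ in the precedence, or $t=t_1\cdot t_2$, and $s\sqsupset t_j$ for all $j$;
\item $t=g(\vec t)$ with $g$ of lexicographic status, $\vec s\,(\sqsupset_T)_{\mathrm{lex}}\,\vec t$, and $s\sqsupset t_j$ for all $j$.
\end{enumerate}

Following~\cite{KR}, an \emph{argument function} $\pi$ assigns to $g(x_1,\ldots,x_n)$ a term of the same type with free variables among the $x_i$, possibly using new symbols, and is extended homomorphically. An argument filtering is a special case. We allow any such assignment for the symbols of $\F$ and their marked versions, and let $\pi$ fix $\Lambda$, $\sy N$, $\sy U$, $@^\sharp$ and the $\sy c_\sigma$.

\begin{corollary}\label{cor:cpo}
Let $\sy N$ have lexicographic status and lie above $\sy U$ in the precedence. An AFS is terminating if, for some argument function $\pi$, we have $\pi(\widehat l)\sqsupset_T^*\pi(\widehat r)$ for all rules, and $\pi(l^\sharp)\sqsupset_T^+\pi(p^\sharp[Y:=\sy c])$ for all dependency pairs.
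\end{corollary}

\begin{proof}
A $\sqsupset_T$-sequence between terms of the same type stays at that type. Hence $(\sqsupset_T^*,\sqsupset_T^+)$ is a reduction pair. We check that it is admissible. Clause (C1) gives (A2) and $\Lambda(F,G)\sqsupset_T F,G$. With (C1) and (C2) we then get the rest of (A1).

For (A3), we show $s=\sy N(a,b)\sqsupset_T^+d$ by induction on the derivation of $d\in E(a,b)$. If $b\sqsupset_T^*d$, use (C1). If $d=\sy U(d_1,d_2)$, the induction hypothesis gives $s\sqsupset_T d_j'\sqsupset_T^*d_j$, so $s\sqsupset_T\sy U(d_1',d_2')\sqsupset_T^*d$ by (C2). If $d=\sy N(a',d_1)$, we have $a\sqsupset_T a''\sqsupset_T^*a'$ and $s\sqsupset_T d_1'\sqsupset_T^*d_1$. Then $s\sqsupset a''$ by (C1), so $s\sqsupset_T\sy N(a'',d_1')\sqsupset_T^*d$ by (C3).

Comparing terms through $\pi$ again gives a reduction pair, since $\pi$ commutes with substitution; see \cite[Theorem 7.8]{KR}. This pair is admissible, because $\pi$ fixes the auxiliary symbols and so maps its set $E(a,b)$ into the set $E(\pi(a),\pi(b))$ of CPO. Theorem~\ref{thm:syntactic} applies.
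\end{proof}

\begin{example}\label{ex:eval}
Consider this non-local variant of \cite[Example 9.2]{KR}, with $\sy{fun}:[(o\Rightarrow o)\times o\times o]\Rightarrow o$:
\[
\begin{array}{rcl@{\qquad}rcl}
\sy{dom}(\sy s(x),\sy s(y),\sy s(z))&\to&\sy s(\sy{dom}(x,y,z)) & \sy{dom}(x,y,\sy0)&\to&x\\
\sy{dom}(\sy0,\sy s(y),\sy s(z))&\to&\sy s(\sy{dom}(\sy0,y,z)) & \sy{dom}(x,x,z)&\to&x\\
\sy{eval}(\sy{fun}(F,x,y),z)&\to&F\cdot\sy{dom}(x,y,z)
\end{array}
\]
The rules contain no abstractions, so annotation leaves them unchanged. Let $\pi$ send $\sy{dom}(x,y,z)$ and $\sy{dom}^\sharp(x,y,z)$ to $\sy d(x,y)$. Put $\sy{fun}$ above $\sy d$ and $@^\sharp$, and $\sy d$ above $\sy s$, with lexicographic status for $\sy d$. The constraints for $\sy{dom}$ follow from (C1)--(C3). Those for $\sy{eval}$ follow by (C1), since $\sy{fun}(F,x,y)$ is greater than $F\cdot\sy d(x,y)$, $@^\sharp(F,\sy d(x,y))$ and $\sy d(x,y)$. So the system terminates.

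The static framework of~\cite{FK19} does not apply, as $F$ is not accessible below $\sy{fun}$. Nor can an ordering with $\sy{dom}(x,y,z)\succeq z$ and $\sy{eval}(x,y)\succeq\sy{eval}^\sharp(x,y)$ orient the collapsing pair of~\cite{KR} strictly. With $\omega=\sy{fun}(\lambda z.\sy{eval}(z,z),\sy0,\sy0)$, that would give
\[
\sy{eval}^\sharp(\omega,\omega)\succ(\lambda z.\sy{eval}(z,z))\cdot\sy{dom}(\sy0,\sy0,\omega)\succeq\sy{eval}(\omega,\omega)\succeq\sy{eval}^\sharp(\omega,\omega).
\]
\end{example}

\section{Comparison with Tagging}\label{sec:tags}

\summary{This section shows that the subterm property for tagged symbols is a real restriction, and that for algebras over a well-ordered set, tagging does not depend on locality.}

In~\cite{KR}, each $f\in\F$ has a tagged copy $f^-$, and each defined symbol has a marked copy $f^\sharp$, both with the declaration of $f$. The term $\ttag_Z(s)$ is obtained by tagging the root of every subterm $f(\vec s)$ with a free variable which is in $Z$ or is bound in $s$. We write $\ttag$ for $\ttag_\emptyset$. For a call $p$, let $p^*$ be $f^\sharp(\vec p)$ if $p=f(\vec p)$, and $p$ itself if it is an application.

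\subsection{A Limit of Tagging}

The system $\R_{\sy{quot}}$ is local. Pairs (2) and (3) of Example~\ref{ex:pairs} form a cycle in its dependency graph, and (2) is collapsing. So the method of~\cite{KR} must at some point orient one of them strictly and the other at least weakly. The weakly monotonic algebras and the instances of CPO which \cite[Section 7]{KR} provides for this purpose all satisfy
\begin{equation}\label{eq:sub}
\sy s^-(x)\succeq x,\qquad\sy{minus}^-(x,y)\succeq y,\qquad\sy{quot}^-(x,y)\succeq\sy{quot}^\sharp(x,y).
\end{equation}

\begin{proposition}\label{prop:sep}
No reduction pair satisfying~\eqref{eq:sub} orients the marked and tagged forms of pairs (2) and (3), one strictly and the other weakly or strictly. The same holds with all tags erased. Moreover, the static dependency pairs of $\R_{\sy{quot}}$ admit an infinite chain with terminating arguments.
\end{proposition}

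\begin{proof}
Instantiate $y$ with $\sy s(x)$, and put $M'=\ttag(M)[y:=\sy s(x)]$. The two pairs lead from $\sy{quot}^\sharp(\sy s(x),\sy s(\sy s(x)))$ through $\sy{let}^\sharp(x,M')$ to $M'\cdot x$. By $\beta$-reduction and~\eqref{eq:sub},
\[
M'\cdot x\succeq\sy s^-(\sy{quot}^-(\sy{minus}^-(x,\sy s(x)),\sy s(\sy s(x))))\succeq\sy{quot}^\sharp(\sy s(x),\sy s(\sy s(x))).
\]
This is a cycle, so it contains no strict step. The argument is the same without tags.

The static pair $\sy{quot}^\sharp(\sy s(x),\sy s(y))\leadsto\sy{quot}^\sharp(\sy{minus}(z,y),\sy s(y))$ allows any instance of $z$. For $x=y=\sy0$ and $z=\sy s(\sy0)$, its right-hand side reduces to its left-hand side in one inner step.
\end{proof}

\subsection{Tagging without Locality}

As in~\cite{KR}, we assume here that both sides of all rules are $\beta$-normal, and that $\R$ is \emph{completed}: with a rule $l\to\lambda x.r$ it contains $l\cdot x\to r$. We add the $\sy c_\sigma$ as constructors. By \emph{KR-pairs} we mean the dependency pairs of \cite[Definition 5.4]{KR} with their marks erased. We use the following facts about them.
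\begin{itemize}
\item Both sides of a KR-pair are calls, and the left one is headed by a defined symbol. If $l\leadsto p\in\DP$ releases $Y$, and $p$ is headed by a defined symbol or a variable of $\FV(l)$, then $l\leadsto p[Y:=\sy c]$ is a KR-pair.
\item Let a \emph{KR-chain} be an infinite sequence of calls $s_0,t_0,s_1,t_1,\ldots$ with $t_i\inn^*s_{i+1}$, where each $(s_i,t_i)$ is an instance of a KR-pair, an inner $\beta$-step, or a step $\leadsto_\cbeta$. A non-terminating AFS has a KR-chain which uses KR-pairs infinitely often. This is the chain constructed in \cite[Theorem 5.7]{KR}, with its marks erased, together with \cite[Lemma 5.11]{KR}. (Each $t_i$ in that chain is a call, since it has the same root as $s_{i+1}$.)
\end{itemize}

We also recall the algebras of \cite[Section 7.1]{KR}, over a well-ordered set $W$ with its maximum operation. Let $\WM_\iota=W$ for base types, and let $\WM_{\sigma\Rightarrow\tau}$ be the set of monotonic functions from $\WM_\sigma$ to $\WM_\tau$. Each $\WM_\sigma$ has a least element $0$. For $a\in\WM_\sigma$ write $a\low=a(0)\cdots(0)\in W$, and for $w\in W$ let $\max(a,w)$ be the pointwise maximum. The interpretation $[s]$ uses monotonic functionals $\J_f$, with $\J_{\sy c_\sigma}=0$. It reads abstraction as function formation, and application as $[s\cdot t]=[s]*[t]$, where $F*a=\max(F(a),a\low)$. Inequalities between interpretations are meant for all valuations.

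\begin{theorem}\label{thm:tags}
Let $\R$ be a completed AFS with $\beta$-normal rules, not necessarily local. Suppose that an interpretation over a well-ordered set satisfies:
\begin{enumerate}[\em(1)]
\item $\J_{f^-}\geq\J_f$ and $\J_{f^-}(\vec a)\low\geq a_i\low$ for all $f\in\F$, $\vec a$ and $i$, and $\J_{f^-}\geq\J_{f^\sharp}$ for all defined $f$;
\item $[l]\geq[\ttag(r)]$ for all rules $l\to r$;
\item $[l^*]\low\geq[\ttag(p^*)]\low$ for all KR-pairs $l\leadsto p$.
\end{enumerate}
Then the pairs for which {\em(3)} holds with $>$ are used only finitely often in any KR-chain. In particular, $\R$ is terminating if this is the case for all pairs.
\end{theorem}

These conditions follow from the constraints of \cite[Theorems 6.20 and 7.4]{KR}, when those are imposed on all rules and all pairs.

\begin{proof}
We build a ranked algebra with ranks $W$ and values $A_\sigma=\WM_\sigma\times\{0,1\}$. The second component is a flag, which serves to give rank $0$ to applications headed by a constructor. On arguments with first components $\vec a$, let $f_\A$ return $\J_f(\vec a)$, with flag $1$ exactly if $f$ is defined, and let $f^\sharp_\A$ return $\J_{f^\sharp}(\vec a)\low$. Put
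\[
@_\A((F,e),(a,e'))=(F*a,e),\qquad
@^\sharp_\A((F,e),(a,e'))=\begin{cases}(F*a)\low&\text{if }e=1,\\0&\text{if }e=0.\end{cases}
\]
For monotonic $\varphi$ and $\psi$, with $\varphi^1$ the first component of $\varphi$, put
\[
\lam(\varphi,\psi)=\bigl(a\mapsto\max(\varphi^1(a,1),\psi(a,1)),\ 1\bigr).
\]
All these operations are monotonic, and \eqref{eq:beta} holds because $(a,1)\geq(a,e')$. As for standard algebras, values and ranks are defined and monotonic in the valuation. The value of $\sy c_\sigma$ is the least element $(0,0)$, so $|p|^Y=|p[Y:=\sy c]|$.

\emph{Comparison of the interpretations.} Let $\val s^1$ be the first component of $\val s$, and read valuations in $\WM$ through their first components. We claim that for all terms $s$ and calls $p$:
\begin{equation}\label{eq:sandwich}
[s]\leq\val s^1\leq[\ttag(s)]\qquad\text{and}\qquad|p|\leq[\ttag(p^*)]\low.
\end{equation}
The second claim follows from the first for the arguments of $p$. We prove the first by induction on $s$. Everything is immediate by monotonicity, except the upper bound for $s=\lambda x.u$.

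Fix a valuation in which $x$ has flag $1$, and put $G=[\ttag_{\{x\}}(u)]$. By (1), adding tags does not decrease an interpretation, so $\val u^1\leq[\ttag(u)]\leq G$. Since $G$ is at least $G\low$ on all arguments, it remains to show $|p|^Y\leq G\low$ for each $x$-call $u\unrhd_Y p$. Every function symbol on the path to $p$, including one at the root of $p$, is tagged in $\ttag_{\{x\}}(u)$. The quantity $[\,\cdot\,]\low$ does not increase along this path. For a tagged symbol this is (1). For an application we have $(F*a)\low\geq F\low$ and $(F*a)\low\geq a\low$. At an abstraction the quantity is unchanged if the bound variable gets the least value. So, with least values for $Y$ and for some set $Z$ containing $x$,
\[
G\low\geq[\ttag_Z(p)]\low\geq[\ttag(p^*)]\low\geq|p|,
\]
by (1) and the induction hypothesis. This proves~\eqref{eq:sandwich}.

\emph{The algebra is a model.} If $l$ is headed by a defined symbol, its flag is $1$, and \eqref{eq:sandwich} gives $|l|\geq[l^*]\low$. Hence by (3), every KR-pair satisfies
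\begin{equation}\label{eq:kr}
|l|\geq[l^*]\low\geq[\ttag(p^*)]\low\geq|p|,
\end{equation}
strictly if (3) is strict. Likewise, for a rule the flag of $l$ is $1$ and $\val l^1\geq[l]\geq[\ttag(r)]\geq\val r^1$. Now let $l\leadsto p\in\DP$ release $Y$. If $l\leadsto p[Y:=\sy c]$ is a KR-pair, we use~\eqref{eq:kr}. Otherwise, since the rules are $\beta$-normal, $p[Y:=\sy c]$ is an application headed by a constructor, and has rank $0$. So $\A$ is a model.

\emph{Chains.} Measure the terms of a KR-chain by their rank under the least valuation. This rank does not increase at inner steps, by Lemma~\ref{lem:key}, nor at steps $\leadsto_\cbeta$, by Lemma~\ref{lem:step}. By~\eqref{eq:kr} and Lemma~\ref{lem:subst}, it does not increase at an instance of a KR-pair, and decreases if (3) is strict for that pair. The latter can happen only finitely often.
\end{proof}

\section{Conclusion}

Dynamic dependency pairs can be used on every AFS without requiring function symbols to dominate their arguments or their marked versions. It suffices to store with each abstraction a bound on the calls which contain its variable. With a maximum of ranks as this bound, we obtain a characterisation of termination for finite AFSs. With a tree of calls, we obtain a sufficient criterion which admits CPO with arbitrary argument functions.

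Completeness was proved for ranked algebras in general; we do not claim it for standard algebras or for the criterion of Section~\ref{sec:path}. The techniques have not been implemented. Natural next steps are an automatic search for standard algebras, an extension to rules with meta-variables as in~\cite{FK18}, and a study of which removed pairs really have to remain oriented.

\end{document}
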